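\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Admission Control with Minimal Measurement Risk:\\ A Windowed Track-and-Stop Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The controller of a sliced network measures the slice loads before it admits or rejects a flow. For three admission criteria, Lindst{\aa}hl, Proutiere and Jonsson showed that Track-and-Stop does so with an expected number of measurements asymptotically within a factor 2 of the optimum. General results on pure exploration give the factor 1. These guarantees concern only the mean of the total count. We determine the optimal joint exponential moments of the per-slice counts and, more generally, the optimal risk-sensitive value of convex nondecreasing costs of these counts. We first prove a lower bound for all algorithms that are optimal in the mean. We then construct, for each criterion, one algorithm that is optimal in the mean and meets this bound for all loads and all such costs simultaneously, except at the edge of the region where the bound is finite. The result holds for every regular one-parameter exponential family and includes the criterion with several correct answers. On that criterion, we show that Track-and-Stop and Sticky Track-and-Stop can miss the bound by a factor as large as the number of slices.
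\end{abstract}

\section{Introduction}

When a flow arrives in a network with $K$ slices, the controller has to place it on a slice whose load is below a threshold, or reject it if there is no such slice. The loads $\mu=(\mu_1,\dots,\mu_K)$ are learnt from noisy measurements, each of which uses resources and delays the decision. Lindst{\aa}hl, Proutiere and Jonsson \cite{LPJ} cast this task as pure exploration in a bandit model. They considered three criteria: return (1) any available slice, (2) the most loaded available slice, or (3) the least loaded available slice. Their main theorem states that Track-and-Stop (\textsc{TaS}) errs with probability at most $\delta$, and that under criterion $i$ its number of measurements $\tau$ satisfies
\begin{equation}\label{eq:old}
\limsup_{\delta\to0}\frac{\E_\mu[\tau]}{\log(1/\delta)}\le 2T_i(\mu)
\end{equation}
when the least loaded slice is unique. Here $T_i(\mu)$ is the constant in their lower bound.

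The factor 2 and the uniqueness assumption can be removed by known methods \cite{GK,DK}. An optimal mean, however, does not prevent occasional long measurement phases, nor a heavy burden on one slice. Such events are usually controlled through exponential moments, for instance $\E_\mu[e^{s\tau}]$, or $\E_\mu[e^{\theta\cdot N}]$ where $N_k$ is the number of measurements of slice $k$.

This paper finds the smallest exponential moments that are compatible with an optimal mean. Let $n^\star(z)$ be the optimal numbers of measurements per unit of $\log(1/\delta)$ when the loads are $z$, and let $d$ be the Kullback--Leibler divergence. The answer is
\begin{equation}\label{eq:new}
\lim_{\delta\to0}\frac{\log\E_\mu[e^{\theta\cdot N}]}{\log(1/\delta)}=\sup_z\sum_{k=1}^K n_k^\star(z)\big(\theta_k-d(z_k,\mu_k)\big),\qquad \theta\in\mathbb R_+^K.
\end{equation}
No algorithm with an optimal mean does better. One might expect each $\theta$ to need its own algorithm, or a gain at one $\mu$ to be paid for at another. We show that a single algorithm, Windowed Track-and-Stop (\textsc{WTaS}), satisfies \eqref{eq:old} with the factor 1 and attains \eqref{eq:new} for all $\mu$ and $\theta$, except possibly on the boundary of the set where the right side is finite. It is optimal in the same sense for all convex nondecreasing costs of $N$ (Theorem~\ref{thm:main}). Neither \textsc{TaS} nor Sticky Track-and-Stop has this property (Proposition~\ref{prop:tas}).

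\section{Related work}

{\bf Pure exploration} with an asymptotically optimal mean was developed for best arm identification by Garivier and Kaufmann \cite{GK}. Degenne and Koolen \cite{DK} treated multiple correct answers with Sticky Track-and-Stop, and \cite{KKG} compares the lowest mean with a threshold. Later work gives finite-confidence bounds for \textsc{TaS} and its sticky version \cite{PBC}, optimal rates in general models \cite{DS}, and non-asymptotic instance-wise bounds for finding the best arm \cite{AKL} or any arm beyond a threshold \cite{LC}. These results evaluate the expected sample size.

{\bf Stopping time tails} have been studied less. LUCB has a polynomial tail bound \cite{KTAS}. Balagopalan et al.\ \cite{BNZJ} obtain exponential tails for best arm identification, up to logarithmic factors in the exponent and in the sample complexity. Our bounds have exact constants, are compatible with an optimal mean, concern the whole vector $N$, and allow several correct answers.

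We use two earlier ideas. The first is to let each batch of observations determine a later allocation, and to add up divergences batch by batch. It comes from the delayed optimal tracking of Komiyama, Tsuchiya and Honda \cite{KTH} for fixed-budget identification, where the tracked allocation solves an optimization problem over entire histories. We show that at fixed confidence, with a suitable stopping rule, the static allocation $n^\star$ is enough when the answer is unique. The any-available-slice criterion needs a different sampling rule. The second idea is that optimality on other instances forces a lower bound on tails. Fan and Glynn \cite{FG} used it for regret.

{\bf Admission control} has long used exponential moments of traffic, under the name of effective bandwidths \cite{Kelly}, and load estimates with a limited memory \cite{GT}. Here the exponential moments are those of the measurement overhead, and the limited memory serves to minimize them.

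\section{Models: Traffic, Admission Control, and Measurement Risk}

\subsection{Packet-level model and admission criteria}

We use the model of \cite{LPJ}. In each slot the controller selects a slice $k\in[K]$ and observes an independent sample with mean $\mu_k$. The laws form a nondegenerate exponential family with densities $e^{\eta x-A(\eta)}$ and an open natural parameter set. Bernoulli and Poisson traffic are examples. Let $\Theta$ be the open interval of means, $\eta_x$ the natural parameter of the mean $x$, and $\phi$ the convex conjugate of $A$. Sample averages lie almost surely in the interval $\Y=\{\phi<\infty\}$, and $\Theta\subseteq\Y\subseteq\overline\Theta$. The divergence
\[
d(y,x)=\phi(y)-\eta_xy+A(\eta_x),\qquad y\in\Y,\ x\in\Theta,
\]
is continuous, convex in $y$ and convex in $\eta_x$. It vanishes at $y=x$ and increases strictly when either argument moves away from the other. If $Y$ is the average of $m$ samples with mean $x$, Chernoff's bound gives
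\begin{equation}\label{eq:chernoff}
\PP(d(Y,x)\ge u)\le 2e^{-mu},\qquad u\ge0.
\end{equation}

Slice $k$ is \emph{available} if $\mu_k<\gamma$, where $\gamma\in\Theta$ is known. Put $\mu_\star=\min_k\mu_k$. If no slice is available, the set of correct answers is $\mathcal C(\mu)=\{0\}$, and $0$ stands for rejection. Otherwise it depends on the criterion.
\begin{enumerate}
\item \emph{Any available slice.} All available slices are correct.
\item \emph{Packing slice.} The available slices of largest load are correct.
\item \emph{Least loaded slice.} The slices of load $\mu_\star$ are correct.
\end{enumerate}

\subsection{Slice identification problems}

Let $\M_i\subset\Theta^K$ be the set of load vectors that have a neighbourhood on which one answer is always correct under criterion $i$. It is open and dense. Explicitly, $\mu\in\M_1$ if $\mu_\star\ne\gamma$. Next, $\mu\in\M_2$ if no load equals $\gamma$ and the correct answer is unique. Finally, $\mu\in\M_3$ if $\mu_\star\neq\gamma$ and the correct answer is unique. An algorithm has a sampling rule, a stopping time $\tau$ and a decision $\hat k$.

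\begin{definition}[$\delta$-PC algorithms]
An algorithm is $\delta$-PC for criterion $i$ if $\PP_\mu(\tau<\infty,\ \hat k\notin\mathcal C(\mu))\le\delta$ for all $\mu\in\Theta^K$, and $\PP_\mu(\tau<\infty)=1$ for all $\mu\in\M_i$.
\end{definition}

\subsection{Measurement risk}

Write $L=\log(1/\delta)$, $\one=(1,\dots,1)$ and $|n|=\sum_kn_k$. Let $N_k$ be the number of measurements of slice $k$, so that $\tau=|N|$.

\begin{definition}[Risk]
A \emph{cost} is a convex function $f:\mathbb R^K\to\mathbb R$ that is nondecreasing in each coordinate. The corresponding \emph{risk} of an algorithm is
\[
R_\delta(f,\mu)=\frac1L\log\E_\mu\big[e^{Lf(N/L)}\big].
\]
\end{definition}

The cost $f(n)=s|n|$ gives $L^{-1}\log\E_\mu[e^{s\tau}]$. The cost $\theta\cdot n$ assigns a price to each slice, $s\max_kn_k$ penalizes the most measured slice, and $s(|n|-x)^+$ penalizes the time spent beyond a deadline $xL$.

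\section{Risk-sensitive best arm identification in admission control}

We begin with lower bounds on the risk, proved in Appendix~\ref{app:lower}. We then present the algorithm that attains them.

\subsection{Lower bounds}

\noindent{\bf Notations.} We recall the optimal allocations of \cite{LPJ} in unnormalized form. Let $z\in\M_i$. If $i=1$ and $z_\star<\gamma$, then $n^\star(z)$ puts $1/d(z_\star,\gamma)$ on the first slice of load $z_\star$, and $0$ on the others. In all other cases there is a unique correct answer $a$, and $n^\star(z)$ minimizes $|n|$ over $n\in\mathbb R_+^K$ subject to
\begin{align}
n_kd(z_k,\gamma)&\ge1\qquad(k\in U),\label{eq:thr}\\
g_k(n,z):=\min_{x\in\Theta}\big[n_ad(z_a,x)+n_kd(z_k,x)\big]&\ge1\qquad(k\in W).\label{eq:pair}
\end{align}
The index sets are
\begin{itemize}
\item $U=[K]$ and $W=\emptyset$, if $a=0$;
\item $U=\{a\}\cup\{k:z_k>\gamma\}$ and $W=\{k:z_k<z_a\}$, if $a\ne0$ and $i=2$;
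\item $U=\{a\}$ and $W=[K]\setminus\{a\}$, if $a\ne0$ and $i=3$.
\end{itemize}
The minimizer is unique (Lemma~\ref{lem:alloc}). Put $T_i(z)=|n^\star(z)|$ and $w^\star(z)=n^\star(z)/T_i(z)$. Propositions 1--4 of \cite{LPJ} compute these quantities; the rejection constant is denoted there by $T_0$. They also give $\E_z[\tau]\ge T_i(z)\,d_B(\delta,1-\delta)$ for every $\delta$-PC algorithm with $\delta<1/2$. Here $d_B$ is the Bernoulli divergence, and $d_B(\delta,1-\delta)\sim L$.

We call a family of $\delta$-PC algorithms, indexed by $\delta$, \emph{efficient} if $\limsup_{\delta\to0}\E_z[\tau]/L\le T_i(z)$ for all $z\in\M_i$. Define
\begin{equation}\label{eq:V}
V_i(f,\mu)=\sup_{z\in\M_i}\Big\{f(n^\star(z))-\sum_kn_k^\star(z)\,d(z_k,\mu_k)\Big\}.
\end{equation}
For a linear cost $f(n)=\theta\cdot n$ with $\theta\in\mathbb R_+^K$, we write $\Psi_i(\theta,\mu)$ for this value. It is convex and nondecreasing in $\theta$. Taking $z=\mu$ shows that it is nonnegative for $\mu\in\M_i$.

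\medskip
\noindent{\bf Lower bounds and their form under each criterion.} In \eqref{eq:V}, the first term is the cost that an efficient algorithm pays when the data look as if the loads were $z$. The second term is the exponent of the probability of such data.

\begin{proposition}\label{prop:lower}{\bf [All criteria]}
Every efficient family satisfies, for every $\mu\in\M_i$ and every cost $f$,
\[
\liminf_{\delta\to0}R_\delta(f,\mu)\ge V_i(f,\mu).
\]
\end{proposition}

\begin{proposition}\label{prop:any}{\bf [Any-available-slice]}
With $y$ ranging over $\Theta$, let
\[
\psi_k^+=\sup_{y>\gamma}\frac{\theta_k-d(y,\mu_k)}{d(y,\gamma)},\qquad
\psi_k^-=\sup_{y<\gamma}\frac{\theta_k-d(y,\mu_k)}{d(y,\gamma)}.
\]
Then
\[
\Psi_1(\theta,\mu)=\max\Big\{\sum_k\psi_k^+,\ \max_k\psi_k^-\Big\},
\]
and this is finite if $\theta_k<d(\gamma,\mu_k)$ for all $k$. Conversely, under each of the three criteria, $\Psi_i(\theta,\mu)<\infty$ implies $\theta_k\le d(\gamma,\mu_k)$ for all $k$.
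\end{proposition}

\begin{proposition}\label{prop:unique}{\bf [Packing-slice and least-loaded-slice]}
Let $i\in\{2,3\}$ and $\mu\in\M_i$. If no load equals $\gamma$ and the available slices have distinct loads, then
\[
\lim_{s\downarrow0}\Psi_i(s\one,\mu)/s=T_i(\mu).
\]
In particular, $\Psi_i(\cdot,\mu)$ is then finite near the origin. Otherwise $\Psi_i(s\one,\mu)=\infty$ for all $s>0$.
\end{proposition}

\subsection{Windowed Track-and-Stop algorithm}

The algorithm works in rounds $r=0,1,\dots$, and no data are carried from one round to the next. Round $r$ has parameters
\[
\ell=2^r(L+1),\qquad m=\lceil\sqrt\ell\,\rceil\ge2,\qquad \bar B=K+\lceil\ell\rceil.
\]
A \emph{window} consists of $m$ consecutive measurements of one slice. We write $k_b$ for the slice and $Y_b$ for the average of the $b$-th window of the round. A round starts with one window on each slice and uses at most $\bar B$ windows.

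\medskip
\noindent\emph{Sampling rule for criteria 2 and 3.} For $y\in\M_i$, let $(w(y),\rho(y))=(w^\star(y),1/T_i(y))$. For any other $y\in\Y^K$, let $(w(y),\rho(y))$ be the lexicographically smallest limit point of $(w^\star(z),1/T_i(z))$ as $z\to y$ in $\M_i$. Limit points exist because \eqref{eq:thr} gives $1/T_i(z)\le\max_kd(z_k,\gamma)$.

Each new window receives one unit of \emph{credit}. Let $y_k$ be the average of the latest window on slice $k$, and $c_k$ its remaining credit. To select a slice, compute
\begin{equation}\label{eq:step}
\sigma=\min_{k:\,w_k(y)>0}\frac{c_k}{w_k(y)},\qquad c\leftarrow c-\sigma w(y).
\end{equation}
The next window is taken on the first slice that attains the minimum.

\medskip
\noindent\emph{Sampling rule for criterion 1.} Each slice has a \emph{level} $H_k$, initially $0$, which records evidence that it is unavailable. After the first $K$ windows, measurements are made in \emph{runs}. A run selects a slice $j$ of smallest level, with ties broken in favour of the smallest initial window average and then by index. It takes windows on $j$ until the average $\bar y$ of the windows of this run is at least $\gamma$. If this happens after $p$ windows, the run is \emph{finished}, $H_j$ increases by $p\,d(\bar y,\gamma)$, and a new run starts.

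\medskip
\noindent\emph{Stopping rule.} After $B\ge K$ windows, let
\[
S_B(\lambda)=\sum_{b=1}^Bd(Y_b,\lambda_{k_b}),\qquad
\beta_B=\frac{\ell+B\log(2m)}{m-1},\qquad
\mathcal R_B=\{\lambda\in\Theta^K:S_B(\lambda)<\beta_B\}.
\]
The algorithm stops, even during a run, as soon as some answer is correct for every $\lambda\in\mathcal R_B$. If $n_k$ and $\hat\mu_k$ are the number and the average of the measurements of slice $k$ in the round, then, with $d(y,y)=0$,
\[
mS_B(\lambda)=\sum_kn_kd(\hat\mu_k,\lambda_k)+m\sum_{b\le B}d(Y_b,\hat\mu_{k_b}).
\]
So the test uses the likelihood ratio statistic of \textsc{TaS}, plus a dispersion term that does not depend on $\lambda$. When the windows contradict one another, this term keeps the earlier measurements from being wasted.

\medskip
\noindent\emph{Decision rule.} The algorithm returns an answer that is correct throughout $\mathcal R_B$. Any answer qualifies if $\mathcal R_B$ is empty. Algorithm~\ref{alg} summarizes the procedure. It does not depend on the cost $f$.

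\begin{algorithm}[ht]
\caption{Windowed Track-and-Stop (\textsc{WTaS})}\label{alg}
\begin{algorithmic}
\State {\bf Input:} criterion $i$, threshold $\gamma$, confidence parameter $\delta$
\For{$r=0,1,\dots$}
\State Discard all data, set $\ell,m,\bar B$, and reset the sampling rule
\State Take one window on each slice
\For{$B=K,\dots,\bar B$}
\State {\bf if} some answer $a$ is correct throughout $\mathcal R_B$ {\bf then} stop and return $a$
\State {\bf if} $B<\bar B$ {\bf then} take a window on the slice given by the sampling rule
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Call a cost $f$ \emph{critical} at $\mu$ if $V_i(f,\mu)<\infty$ but $V_i(f+\kappa|\cdot|,\mu)=\infty$ for every $\kappa>0$. Among the costs $f+s|\cdot|$ with $s\ge0$, at most one is critical. The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:main}
For each criterion $i\in\{1,2,3\}$ and each $\delta\in(0,1)$, \textsc{WTaS} is $\delta$-PC. For every $\mu\in\M_i$ it has the following properties.
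\begin{enumerate}
\item[(a)] $\displaystyle\lim_{\delta\to0}\E_\mu[\tau]/d_B(\delta,1-\delta)=T_i(\mu)$.
\item[(b)] If $\theta\in\mathbb R_+^K$ and $\Psi_i(\theta+\kappa\one,\mu)<\infty$ for some $\kappa>0$, then
\[
\log\E_\mu[e^{\theta\cdot N}]\le\Psi_i(\theta,\mu)L+O(\sqrt L\log L)\qquad(\delta\to0).
\]
\item[(c)] For every cost $f$ that is not critical at $\mu$,
\[
\lim_{\delta\to0}R_\delta(f,\mu)=V_i(f,\mu).
\]
\end{enumerate}
Thus \textsc{WTaS} is efficient, and no efficient family has a smaller limiting risk for any $\mu\in\M_i$ and any non-critical cost.
\end{theorem}

Part (a) alone is the known type of guarantee \cite{GK,DK}. The contribution is that (b) and (c) hold together with it. As one consequence, take $i\in\{2,3\}$ and loads as in the first case of Proposition~\ref{prop:unique}. By (b) and Markov's inequality, for each $\varepsilon>0$ there is a $c>0$ such that $\PP_\mu(\tau>(1+\varepsilon)T_i(\mu)L)\le\delta^c$ for all small $\delta$.

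\section{Comparison with Track-and-Stop}

We compare the algorithms analytically under the any-available-slice criterion.

\subsection{A closed-form example}

Take Gaussian measurements of known variance. Let $\mathcal S$ be the set of available slices and $d_k=d(\mu_k,\gamma)$, and assume $\theta_k<d_k$ for all $k$. The ratio that defines $\psi_k^\pm$ is a concave quadratic in $1/(y-\gamma)$. Its supremum is $\theta_k/(d_k-\theta_k)$ on the side of $\gamma$ that contains $\mu_k$, and $-1$ on the other side. Hence
\[
\Psi_1(\theta,\mu)=\max\Big\{\max_{k\in\mathcal S}\frac{\theta_k}{d_k-\theta_k},\ \sum_{k\notin\mathcal S}\frac{\theta_k}{d_k-\theta_k}-\#\mathcal S\Big\}.
\]
When no slice is available, $\Psi_1(s\one,\mu)/s=\sum_k1/(d_k-s)$, which extends the constant $\sum_k1/d_k$ of \cite{LPJ}. Otherwise, for small $s$, the risk is set by the most loaded available slice, whereas the mean is set by the least loaded one.

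\subsection{A gap that grows with the number of slices}

\begin{proposition}\label{prop:tas}{\bf [Risk of Track-and-Stop]}
Under criterion 1, consider \textsc{TaS} as in \cite{LPJ}, or Sticky Track-and-Stop with C-tracking \cite{DK}, with any stopping threshold that is at least $L$. For all $\mu\in\M_1$ and $s>0$,
\begin{equation}\label{eq:tas}
\liminf_{\delta\to0}\frac{\log\E_\mu[e^{s\tau}]}{L}\ge\sup_{y<\gamma}\sum_{k=1}^K\frac{s-d(y,\mu_k)}{d(y,\gamma)}.
\end{equation}
If all loads equal $u<\gamma$ and $s<d(\gamma,u)$, the right side is $K\Psi_1(s\one,\mu)$, and $0<\Psi_1(s\one,\mu)<\infty$. For each $K'<K$ there are also distinct loads at which it exceeds $K'\Psi_1(s\one,\mu)$.
\end{proposition}

The reason is that a slow upward drift of the empirical loads has a small large-deviation cost, and makes these algorithms spread their measurements over all $K$ slices. \textsc{WTaS} stays on one slice for as long as its run average is below $\gamma$.

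\section{Conclusions}

For the three admission criteria, the static allocation that gives the optimal mean also determines the optimal risk among efficient algorithms, through \eqref{eq:V}. One algorithm per criterion attains it for all loads and all non-critical convex costs. The results are asymptotic in $\delta$. The window length was chosen to keep the proofs short, and we make no claim about performance at moderate confidence levels. We also do not treat critical costs, or non-convex criteria such as the probability of missing a hard deadline.

\appendices

\section{Lower bound proofs}\label{app:lower}

\subsection{The optimal allocation}

\begin{lemma}\label{lem:alloc}
The problem \eqref{eq:thr}--\eqref{eq:pair} has a unique minimizer, at which the constraint indexed by each $k\ne a$ is tight. For $i\in\{2,3\}$, the map $n^\star$ is continuous on $\M_i$, and
\begin{equation}\label{eq:sep}
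\sum_kn_k^\star(z)\,d(z_k,\lambda_k)\ge1\qquad\text{for all }z\in\M_i,\ \lambda\in\Theta^K\setminus\M_i.
\end{equation}
\end{lemma}

\begin{proof}
The constraint functions are concave and positively homogeneous in $n$, and continuous in $(n,z)$. The feasible set is nonempty and closed, so a minimizer exists. Feasible vectors have positive coordinates, as one sees by taking $x=z_a$ or $x=z_k$ in \eqref{eq:pair}. A coordinate $k\neq a$ appears in only one constraint, which is therefore tight at a minimizer. If $W=\emptyset$, all coordinates equal $1/d(z_k,\gamma)$.

Otherwise let $n$ and $n'$ be minimizers and let $k\in W$. Their midpoint is a minimizer too, so $g_k=1$ at all three points. The $x$ that is optimal in \eqref{eq:pair} for the midpoint must then be optimal for both $n$ and $n'$. The only optimal $x$ for $n$ is $(n_az_a+n_kz_k)/(n_a+n_k)$, and $z_a\ne z_k$. So $(n_a,n_k)$ and $(n'_a,n'_k)$ are proportional, and by homogeneity they are equal. This proves uniqueness.

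Let $i\in\{2,3\}$ and $z'\to z\in\M_i$. The data $a,U,W$ are locally constant, and $(1+\varepsilon)n^\star(z)$ is eventually feasible at $z'$. Hence $\limsup T_i(z')\le T_i(z)$. Every limit point of $n^\star(z')$ is feasible at $z$, so it equals $n^\star(z)$.

Finally, consider the strict inequalities between $z_k$ and $\gamma$ for $k\in U$, and between $z_k$ and $z_a$ for $k\in W$. Any vector that satisfies all of them belongs to $\M_i$. So $\lambda\notin\M_i$ violates one. If it is of the first kind, then $d(z_k,\lambda_k)\ge d(z_k,\gamma)$, and \eqref{eq:sep} follows from \eqref{eq:thr}. If it is of the second kind, the segment from $(z_a,z_k)$ to $(\lambda_a,\lambda_k)$ contains a point $(x,x)$. Then \eqref{eq:sep} follows from \eqref{eq:pair} and the monotonicity of $d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

We use Lemma 1 of \cite{KCG}: if $\tau$ is almost surely finite under $z$ and $\lambda$, and the event $E$ is determined at time $\tau$, then
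\[
\sum_k\E_z[N_k]\,d(z_k,\lambda_k)\ge d_B(\PP_z(E),\PP_\lambda(E)).
\]
Fix $z\in\M_i$. If $i=1$ and $z_\star<\gamma$, assume that the least loaded slice is unique. This does not change the supremum \eqref{eq:V}, since raising the loads of the slices with $n^\star_k(z)=0$ leaves the term of $z$ unchanged.

Let $n$ be a limit point of $\E_z[N]/L$ as $\delta\to0$. Efficiency gives $|n|\le T_i(z)$. Taking $E=\{\hat k\in\mathcal C(z)\}$ gives $\sum_kn_kd(z_k,\lambda_k)\ge1$ for every $\lambda\in\M_i$ with $\mathcal C(\lambda)\cap\mathcal C(z)=\emptyset$. The same holds for limits of such $\lambda$.

If $i=1$ and $z_\star<\gamma$, raise all loads that are at most $\gamma$ to just above $\gamma$. This gives $\sum_{k:z_k<\gamma}n_kd(z_k,\gamma)\ge1$. Together with $|n|\le1/d(z_\star,\gamma)$, it forces $n=n^\star(z)$.

In the other cases, the answer $a$ becomes wrong when a load with $k\in U$ is moved just across $\gamma$. It also becomes wrong when the loads of $a$ and $k\in W$ are moved next to the optimal $x$ in \eqref{eq:pair}, in reversed order. These conditions are open, so the alternatives can be taken in the dense set $\M_i$. Thus $n$ satisfies \eqref{eq:thr}--\eqref{eq:pair}, and $n=n^\star(z)$ by Lemma~\ref{lem:alloc}.

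We have shown that $\E_z[N]/L\to n^\star(z)$. Let $\Lambda$ be the log-likelihood ratio of $z$ against $\mu$ at time $\tau$. Wald's identity gives $\E_z[\Lambda]=\sum_k\E_z[N_k]d(z_k,\mu_k)$. A change of measure and two applications of Jensen's inequality give
\[
R_\delta(f,\mu)=\frac1L\log\E_z\big[e^{Lf(N/L)-\Lambda}\big]\ge f\Big(\frac{\E_z[N]}L\Big)-\sum_k\frac{\E_z[N_k]}L\,d(z_k,\mu_k).
\]
Let $\delta\to0$ and take the supremum over $z$. \qed

\subsection{Proof of Proposition~\ref{prop:any}}

If all coordinates of $z$ exceed $\gamma$, then $n_k^\star(z)=1/d(z_k,\gamma)$ under every criterion. The supremum over these $z$ is $\sum_k\psi_k^+$. Under criterion 1, the remaining $z$ contribute $\max_k\psi_k^-$. This proves the formula.

If $\theta_k<d(\gamma,\mu_k)$, the numerator in $\psi_k^\pm$ is negative near $\gamma$. Away from $\gamma$ it is at most $\theta_k$, and the denominator is bounded below. So $\psi_k^\pm$ is finite. If $\theta_k>d(\gamma,\mu_k)$, letting $y\downarrow\gamma$ gives $\psi_k^+=\infty$. Then $\Psi_i\ge\sum_j\psi_j^+=\infty$. \qed

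\subsection{Proof of Proposition~\ref{prop:unique}}

Suppose that no load equals $\gamma$ and that the available loads are distinct. Taking $z=\mu$ gives $\Psi_i(s\one,\mu)\ge sT_i(\mu)$. The term of a vector $z$ in $\Psi_i(s\one,\mu)$ is at most $sT_i(z)$, and it is negative unless $\sum_kw_k^\star(z)d(z_k,\mu_k)\le s$. By continuity of $T_i$, it suffices to show that $z\to\mu$ along any sequence in $\M_i$ with
\begin{equation}\label{eq:seq}
\sum_kw_k^\star(z)\,d(z_k,\mu_k)\to0.
\end{equation}
Write $n=n^\star(z)$.

\emph{Step 1: $|n|$ is bounded.} Suppose not. Pass to a subsequence on which $|n|\to\infty$, the data $a,U,W$ are constant, and $w^\star(z)$ converges to a vector with support $\mathcal S$. For $k\in\mathcal S$ we have $n_k\to\infty$ and $z_k\to\mu_k$. Put $n'_k=n_k/2$ on $\mathcal S$ and $n'_k=2n_k+\sqrt{|n|}$ off $\mathcal S$. All coordinates of $n'$ tend to infinity, and $|n'|/|n|\to1/2$. We show that $n'$ is eventually feasible, which contradicts the minimality of $n$.

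Constraints that involve no slice of $\mathcal S$ hold by monotonicity. Constraint \eqref{eq:thr} for $k\in\mathcal S$ holds eventually because $\mu_k\neq\gamma$. Consider a constraint \eqref{eq:pair}, with function $g$, whose two slices are $j\in\mathcal S$ and $k$. Along a further subsequence, $z_k-z_j$ either stays away from $0$ or tends to $0$. In the first case $\min_x[d(z_j,x)+d(z_k,x)]$ stays away from $0$, so $g(n',z)\to\infty$.

In the second case $k\notin\mathcal S$. Indeed, one of the two slices is $a$ and $z_a<\gamma$, so $k\in\mathcal S$ would give $\mu_j=\mu_k\le\gamma$, which is excluded. Both $z_j$ and $z_k$ tend to $\mu_j$, and the optimal $x$ lies between them. Taylor's formula gives, uniformly over positive vectors $v$,
\[
g(v,z)=(1+o(1))\,\frac{\phi''(\mu_j)}2\,(z_j-z_k)^2\,\frac{v_jv_k}{v_j+v_k}.
\]
Since $n_k/n_j\to0$ and $n'_k/n'_j\to0$, we get $g(n',z)/g(n,z)\sim n'_k/n_k\ge2$. So this constraint also holds eventually.

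\emph{Step 2: convergence.} By Step 1 and \eqref{eq:seq}, $D:=\sum_jn_jd(z_j,\mu_j)\to0$. For each $k$ there is a $\lambda\notin\M_i$ that differs from $\mu$ only in coordinate $k$. Take $\lambda_k=\gamma$ if $i=2$, and $\lambda_k=\min(\gamma,\min_{j\ne k}\mu_j)$ if $i=3$. The difference $d(y,\lambda_k)-d(y,\mu_k)$ is affine in $y$, and $d(y,\mu_k)$ grows at least linearly in $|y|$. Hence $d(y,\lambda_k)\le C(1+d(y,\mu_k))$ for a constant $C$. Now \eqref{eq:sep} gives $1\le D+C(n_k+D)$. So $n_k$ stays away from $0$, and $D\to0$ implies $z_k\to\mu_k$.

\emph{The infinite case.} If some load equals $\gamma$, apply Proposition~\ref{prop:any}. If $\mu_j=\mu_k<\gamma$ with $j\ne k$, take $z_j=\mu_j$, let $z_k\downarrow\mu_k$, and fix the other coordinates above $\gamma$. Constraint \eqref{eq:pair} forces $n_j,n_k\to\infty$. The other coordinates of $n$ stay bounded, because their constraints are tight. So the term of $z$ in $\Psi_i(s\one,\mu)$ tends to infinity. \qed

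\subsection{Proof of Proposition~\ref{prop:tas}}

Fix $y<\gamma$ and $\alpha\in(0,1/5)$ with $y-\alpha^2\in\Theta$ and $y+2\alpha<\gamma$. Let $J=\lfloor(1-\alpha)L/d(y-\alpha^2,\gamma)\rfloor$. Under a new law $\mathbb Q$, give the $p$-th measurement of each slice the mean $y+\alpha p/J$ for $p\le J$, and leave later measurements unchanged. Let $\hat\mu_{k,p}$ be the average of the first $p$ measurements of slice $k$. Let $E$ be the event that, for all $k$,
\[
\Big|\hat\mu_{k,p}-y-\frac{\alpha(p+1)}{2J}\Big|\le\alpha^2\quad(L^{1/4}\le p\le J),\qquad
p\,d(\hat\mu_{k,p},\gamma)<L\quad(p<L^{1/4}).
\]
Then $\mathbb Q(E)\to1$. The first condition follows from Chernoff's bound and a union bound. For the second, convexity bounds $p\,d(\hat\mu_{k,p},\gamma)$ by the sum of $d(X,\gamma)$ over the first $\lceil L^{1/4}\rceil$ measurements $X$ of the slice. If $X$ has mean $x$, then $\E\,d(X,\gamma)=\E\,d(X,x)+d(x,\gamma)\le2+d(x,\gamma)$ by \eqref{eq:chernoff}. So Markov's inequality applies.

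Work on $E$, with $L$ large, and let $n_k$ denote the current counts. The stopping statistic of both algorithms is at most $\max_kn_kd(\hat\mu_{k,n_k},\gamma)$, which is below $L$ while all counts are at most $J$. Let $t\le KJ$ be the first time at which some slice $j$ has $J$ measurements. We claim that at some time up to $t$,
\begin{equation}\label{eq:lead}
n_j\ge J-o(L),\qquad\min_kn_k\ge L^{1/4},\qquad\hat\mu_{j,n_j}\le\min_k\hat\mu_{k,n_k}+o(1),
\end{equation}
with deterministic error terms.

For \textsc{TaS}, the measurement at time $t$ is not forced, since $J-1\ge\sqrt t$. So all counts are at least $\sqrt t$, all empirical loads are below $\gamma$, and the tracked allocation is concentrated on the empirically least loaded slice. That slice is $j$, and \eqref{eq:lead} holds at time $t-1$.

At time $t'$, Sticky Track-and-Stop selects an answer that is easiest to identify for some $\lambda$ with $\sum_kn_kd(\hat\mu_{k,n_k},\lambda_k)=O(\log t')$. It then tracks the optimal weights for that answer at the empirical loads. By Lemma 7 of \cite{GK}, C-tracking keeps each count above $\sqrt{t'}-2K$ and within $K(1+\sqrt{t'})$ of its cumulative weight. For $L^{3/4}\le t'\le t$, each such $\lambda$ is therefore within $o(1)$ of the empirical loads. So the selected answer is a slice whose empirical load is within $o(1)$ of the smallest, and it receives all the weight. The tracking bound shows that $j$ is selected in this period, and that $n_j\ge J-O(\sqrt L)$ at the last such time. This proves \eqref{eq:lead}.

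By \eqref{eq:lead} and the definition of $E$, we have $\alpha(n_j-n_k)/(2J)\le2\alpha^2+o(1)$ for all $k$. Hence $\tau\ge K(1-5\alpha)J$ on $E$. A change of measure and Jensen's inequality give
\[
\log\E_\mu[e^{s\tau}]\ge sK(1-5\alpha)J\,\mathbb Q(E)-\sum_k\sum_{p\le J}d(y+\alpha p/J,\mu_k).
\]
Divide by $L$, let $\delta\to0$ and then $\alpha\to0$. This proves \eqref{eq:tas}.

For the last statements, let $\psi=\sup_{y<\gamma}(s-d(y,u))/d(y,\gamma)$. It is finite and at least $s/d(u,\gamma)>0$. Suppose that $\max_k\mu_k=u$. Then $\psi_k^+\le0$ for all $k$. Also $\psi_k^-\le\psi$: for $y\ge u$ we have $d(y,\mu_k)\ge d(y,u)$, and for $y<u$ the ratio is at most $s/d(u,\gamma)$. Thus $\Psi_1(s\one,\mu)=\psi$. The right side of \eqref{eq:tas} equals $K\psi$ at $\mu=u\one$, and it is lower semicontinuous in $\mu$. So it exceeds $K'\psi$ at distinct loads close enough to $u$. \qed

\section{Upper bound proof and correctness of \textsc{WTaS}}\label{app:upper}

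We regard the rounds as independent experiments on fresh samples. Round $r$ is used only if all earlier rounds ended without a decision.

\subsection{Error probability}

Fix a round and any $\mu\in\Theta^K$. By \eqref{eq:chernoff}, conditionally on the earlier windows,
\[
\E_\mu\big[e^{(m-1)d(Y_b,\mu_{k_b})}\big]\le1+\int_0^\infty(m-1)e^{(m-1)u}\,2e^{-mu}\,du\le2m.
\]
Hence
\[
M_B=(2m)^{-B}e^{(m-1)S_B(\mu)}
\]
is a nonnegative supermartingale with $M_0=1$. A wrong decision requires $\mu\notin\mathcal R_B$, that is, $M_B\ge e^\ell$. By Ville's inequality this has probability at most $e^{-\ell}$. Summing over the rounds, the error probability is at most $\delta\sum_{r\ge0}e^{-2^r}<\delta$. Termination is proved together with part (a) below.

\subsection{A pathwise bound}

From now on fix $\mu\in\M_i$ and write $\Psi(\theta)=\Psi_i(\theta,\mu)$. The next lemma is deterministic. It provides a measure of progress $P_B$ that triggers the stopping rule and also bounds every linear cost.

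\begin{lemma}\label{lem:path}
Within a round there are numbers $P_B\ge0$, for $B\ge K$, that depend only on the first $B$ windows and have the following properties.
\begin{enumerate}
\item[(i)] If $P_B\ge\beta_B$, then some answer is correct throughout $\mathcal R_B$.
\item[(ii)] For every $\theta\in\mathbb R_+^K$ with $\Psi(\theta)<\infty$,
\[
G_B:=\sum_{b\le B}\big(\theta_{k_b}-d(Y_b,\mu_{k_b})\big)\le\Psi(\theta)P_B+2|\theta|.
\]
\item[(iii)] For each $T'>T_i(\mu)$ there is a $\xi>0$, independent of $r$ and $\delta$, such that $B\le2K+T'P_B$ whenever $|Y_b-\mu_{k_b}|\le\xi$ for all $b\le B$.
\end{enumerate}
\end{lemma}

The function $S_B$ is convex in the natural parameters, so $\mathcal R_B$ is connected. Both proofs of (i) rest on this fact.

\begin{proof}[Proof for criteria 2 and 3]
For all $y\in\Y^K$ and $\lambda\in\Theta^K\setminus\M_i$,
\begin{equation}\label{eq:local}
\sum_kw_k(y)\,d(y_k,\lambda_k)\ge\rho(y),\qquad
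\sum_kw_k(y)\big(\theta_k-d(y_k,\mu_k)\big)\le\Psi(\theta)\rho(y).
\end{equation}
For $y\in\M_i$ these are \eqref{eq:sep} and the definition of $\Psi$, divided by $T_i(y)$. For other $y$ they follow by passing to the limit.

Let $\sigma_q$ and $y^q$ be the values of $\sigma$ and $y$ in the $q$-th application of \eqref{eq:step}, and put
\[
P_B=\sum_{q=1}^{B-K}\sigma_q\,\rho(y^q).
\]
Let $u_b\in[0,1]$ be the credit that window $b$ has lost in these $B-K$ steps. A window is replaced only when its credit is zero, so $u_b=1$ except for the latest window on each slice. For arbitrary functions $h_1,\dots,h_K$, counting the lost credit in two ways gives
\begin{equation}\label{eq:account}
\sum_{b\le B}u_b\,h_{k_b}(Y_b)=\sum_{q=1}^{B-K}\sigma_q\sum_kw_k(y^q)\,h_k(y_k^q).
\end{equation}

(i) Take $h_k=d(\cdot,\lambda_k)$. By \eqref{eq:local} and \eqref{eq:account}, $S_B(\lambda)\ge P_B$ for every $\lambda\notin\M_i$. This holds even if the vectors $y^q$ point to different answers. So $P_B\ge\beta_B$ implies $\mathcal R_B\subset\M_i$. The correct answer is locally constant on $\M_i$, hence constant on the connected set $\mathcal R_B$.

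(ii) Take $h_k=\theta_k-d(\cdot,\mu_k)$. The right side of \eqref{eq:account} is at most $\Psi(\theta)P_B$. The remaining credit on slice $k$ adds at most $\theta_k$ to $G_B$.

(iii) Taking $h_k=1$ gives $B\le K+\sum_q\sigma_q$. By continuity of $T_i$, for small $\xi$ every $\rho(y^q)$ is at least $1/T'$.
\end{proof}

\begin{proof}[Proof for criterion 1]
Let $h=\min_kH_k$ after $B$ windows. This quantity never decreases. If there is an unfinished run, let $j$ be its slice, $p\geq1$ its number of windows and $\bar y<\gamma$ its average, and put $v=p\,d(\bar y,\gamma)$. Otherwise put $v=0$. Define
\[
P_B=h+v.
\]
By convexity, any $p$ windows with average $\bar y$ satisfy
\begin{equation}\label{eq:jensen}
\sum_bd(Y_b,x)\ge p\,d(\bar y,x)\qquad\text{for all }x\in\Theta.
\end{equation}

(i) By \eqref{eq:jensen} and the monotonicity of $d$, the finished runs on slice $k$ contribute at least $H_k\ge h$ to $S_B(\lambda)$ when $\lambda_k\le\gamma$. Likewise, the unfinished run contributes at least $v$ when $\lambda_j\ge\gamma$.

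Assume $P_B\ge\beta_B$. If there is no unfinished run, all coordinates exceed $\gamma$ on $\mathcal R_B$, and the answer $0$ is correct there. Otherwise, $\lambda_j=\gamma$ implies $S_B(\lambda)\ge h+v$. So the connected set $\mathcal R_B$ lies on one side of the hyperplane $\lambda_j=\gamma$. If $\lambda_j<\gamma$ on $\mathcal R_B$, the answer $j$ is correct there. If $\lambda_j>\gamma$ on $\mathcal R_B$, then a point of $\mathcal R_B$ with some $\lambda_k\le\gamma$ would have $S_B(\lambda)\ge v+h$, which is impossible. So the answer $0$ is correct there.

(ii) By Proposition~\ref{prop:any}, all $\psi_k^\pm$ are finite and $\theta_k\le d(\gamma,\mu_k)$. By continuity, for $y\in\Y$,
\[
\theta_k-d(y,\mu_k)\le\psi_k^+d(y,\gamma)\ \text{ if }y\ge\gamma,\qquad
\theta_k-d(y,\mu_k)\le\psi_k^-d(y,\gamma)\ \text{ if }y\le\gamma.
\]
The first $K$ windows contribute at most $|\theta|$ to $G_B$. By \eqref{eq:jensen}, the unfinished run contributes at most $\psi_j^-v$, and a finished run on slice $k$ contributes at most $\psi_k^+$ times the increase of $H_k$ that it causes. We claim that the finished runs on slice $k$ contribute at most $\psi_k^+h+\theta_k$ in total.

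If $\mu_k\le\gamma$, then $d(y,\mu_k)\ge d(\gamma,\mu_k)\ge\theta_k$ for $y\ge\gamma$. So $\psi_k^+\le0$, and the contribution is at most $\psi_k^+H_k\le\psi_k^+h$.

If $\mu_k>\gamma$, then $\psi_k^+\ge0$, as the choice $y=\mu_k$ shows. The claim is then clear if there is no finished run on $k$. Otherwise, when the last finished run on $k$ started, the level of $k$ was minimal and hence at most $h$. So the earlier runs contribute at most $\psi_k^+h$. Within that last run, the windows before the final one, if any, have an average $y<\gamma$, for which $d(y,\mu_k)\ge d(\gamma,\mu_k)\ge\theta_k$. By \eqref{eq:jensen} they contribute at most $0$. The final window contributes at most $\theta_k$. This proves the claim.

Adding up and using Proposition~\ref{prop:any},
\[
G_B\le h\sum_k\psi_k^++v\max_k\psi_k^-+2|\theta|\le\Psi(\theta)(h+v)+2|\theta|.
\]

(iii) Suppose $\mu_\star<\gamma$. For small $\xi$, the first run is on a slice of load $\mu_\star$ and does not finish. So $P_B\ge(B-K)\,d(\mu_\star+\xi,\gamma)$.

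Suppose $\mu_\star>\gamma$. For small $\xi$, each run consists of one window, and a run on $k$ raises $H_k$ by at least $d(\mu_k-\xi,\gamma)$. Before its last run the level of $k$ was at most $h$, so $k$ has had at most $1+h/d(\mu_k-\xi,\gamma)$ runs. Thus $B\le2K+P_B\sum_k1/d(\mu_k-\xi,\gamma)$. In both cases (iii) follows for small $\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We add the index $r$ to the parameters of round $r$ where needed.

\medskip
\noindent\emph{Termination and part (a).} Fix $T'>T_i(\mu)$ and take $\xi$ from Lemma~\ref{lem:path}(iii). By \eqref{eq:chernoff}, all windows of round $r$ are within $\xi$ of their means, except with probability at most $p_r=2\bar B_re^{-cm_r}$, where $c>0$ depends only on $\mu$ and $\xi$. On that event, Lemma~\ref{lem:path}(i) and (iii) show that the stopping test can fail at $B$ only if
\[
B\le2K+T'\,\frac{\ell+B\log(2m)}{m-1}.
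\]
This forces $B\le(1+o(1))T'\ell/m$ as $\ell\to\infty$, which is $o(\bar B)$. So for large $\ell$, the round reaches a decision within $(1+o(1))T'\ell$ slots with probability at least $1-p_r$. Since $p_r\to0$ as $r\to\infty$, the algorithm stops almost surely for each $\delta$, and it is $\delta$-PC. For small $\delta$,
\[
\E_\mu[\tau]\le(1+o(1))T'\ell_0+p_0m_0\bar B_0+\sum_{r\ge1}p_{r-1}m_r\bar B_r=(1+o(1))T'L.
\]
Letting $T'\downarrow T_i(\mu)$ and using the lower bound of \cite{LPJ} proves (a).

\medskip
\noindent\emph{Part (b).} Let $B$ be the total number of windows in round $r$, and let $N^r$ be its vector of measurement counts, so that $|N^r|=mB$. Take any $\vartheta\in\mathbb R_+^K$ with $\Psi(\vartheta)<\infty$, and define $G_B$ with $\vartheta$ in place of $\theta$. If $B>K$, the test failed after $B-1$ windows, so $P_{B-1}<\beta_{B-1}\le\beta_B$. The last window adds at most $|\vartheta|$. By Lemma~\ref{lem:path}(ii) and $\Psi\ge0$,
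\[
G_B=\frac{\vartheta\cdot N^r}m-S_B(\mu)\le\Psi(\vartheta)\beta_B+3|\vartheta|.
\]
This is also true if $B=K$. Multiply by $m-1$ and substitute $(m-1)S_B(\mu)=\log M_B+B\log(2m)$ to get
\[
\vartheta\cdot N^r-\varepsilon_m(\vartheta)|N^r|\le\log M_B+\Psi(\vartheta)\ell+3m|\vartheta|,\qquad
\varepsilon_m(\vartheta):=\frac{|\vartheta|+(1+\Psi(\vartheta))\log(2m)}m.
\]
As $B$ is a bounded stopping time, $\E_\mu[M_B]\le1$. Therefore, for every $\delta$ and $r$,
\begin{equation}\label{eq:round}
\E_\mu\exp\big(\vartheta\cdot N^r-\varepsilon_m(\vartheta)|N^r|\big)\le\exp\big(\Psi(\vartheta)\ell+3m|\vartheta|\big).
\end{equation}

Let $\theta'=\theta+\kappa\one$ and $e_m=\varepsilon_m(\theta')$. For small $\delta$ we have $e_m\le\kappa/2$ in every round. Apply \eqref{eq:round} with $\vartheta=\theta+e_m\one$. Monotonicity gives $\varepsilon_m(\vartheta)\le e_m$, and convexity gives $\Psi(\vartheta)\le\Psi(\theta)+e_m\Psi(\theta')/\kappa$. Hence
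\[
a_r:=\E_\mu[e^{\theta\cdot N^r}]\le\exp\big(\Psi(\theta)\ell_r+O(\sqrt{\ell_r}\log\ell_r)\big).
\]
Next apply \eqref{eq:round} with $\vartheta=\theta'$. A round that ends without a decision has $|N^r|=m\bar B\ge\ell^{3/2}$. So
\[
q_r:=\E_\mu\big[e^{\theta\cdot N^r};\ \text{no decision in round }r\big]\le\exp\big(-\tfrac\kappa2\ell_r^{3/2}+O(\ell_r)\big).
\]
The implied constants do not depend on $r$ or $\delta$. For small $\delta$ all $q_r$ are at most $1$. Since the rounds are independent and $\ell_r=2\ell_{r-1}$,
\[
\E_\mu[e^{\theta\cdot N}]\le\sum_{r\ge0}a_r\prod_{r'<r}q_{r'}\le a_0+\sum_{r\ge1}a_rq_{r-1}=a_0+o(1).
\]
As $a_0\ge1$ and $\ell_0=L+1$, this proves (b).

\medskip
\noindent\emph{Part (c).} By (a), \textsc{WTaS} is efficient, so Proposition~\ref{prop:lower} gives the lower bound. This settles the case $V_i(f,\mu)=\infty$. Otherwise put $F(\varepsilon)=V_i(f+\varepsilon|\cdot|,\mu)$. Since $f$ is not critical, $F$ is finite on some interval $[0,\kappa]$ with $\kappa>0$. It is convex and nondecreasing, so $F(\varepsilon)\to F(0)$ as $\varepsilon\downarrow0$.

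The function $f$ is the supremum of its affine minorants $n\mapsto\theta\cdot n-c$. Each of them has $\theta\ge0$ and $c\ge-f(0)$, and satisfies
\begin{equation}\label{eq:minorant}
\Psi(\theta+\varepsilon\one)-c\le F(\varepsilon)\qquad(0\le\varepsilon\le\kappa).
\end{equation}
By Proposition~\ref{prop:any}, the slopes $\theta$ lie in the box $\prod_k[0,d(\gamma,\mu_k)]$. Fix $\varepsilon\in(0,\kappa)$ and cover this box by finitely many cubes of side $\varepsilon$. In each cube that contains a slope, choose a minorant $(\theta^j,c_j)$ whose constant is within $\varepsilon$ of the infimum over that cube. Then
\[
f(n)\le\varepsilon+\max_j\big\{(\theta^j+\varepsilon\one)\cdot n-c_j\big\}\qquad\text{for all }n\in\mathbb R_+^K.
\]
Consequently
\[
\E_\mu\big[e^{Lf(N/L)}\big]\le\sum_je^{(\varepsilon-c_j)L}\,\E_\mu\big[e^{(\theta^j+\varepsilon\one)\cdot N}\big].
\]
By \eqref{eq:minorant}, part (b) applies to each of these finitely many terms, and gives $\limsup_{\delta\to0}R_\delta(f,\mu)\le F(\varepsilon)+\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. \qed

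\end{document}
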